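# Optimal Approximation Ratios for the Large-Population CMA-ES on Noisy or Block-Separable Even Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves polynomial-time approximation guarantees for the covariance matrix adaptation evolution strategy (CMA-ES) on NP-hard multimodal problems.

We treat the complete algorithm, with ranking, step-size adaptation and both evolution paths. The population size and the initial step-size are polynomially large, and all other parameters may take their default values. The fitness is a coercive polynomial of fixed degree that is symmetric about an unknown center, and the initial distribution is wide compared with the distance to that center. Either the fitness is a sum of many small independent blocks and is evaluated exactly, or it is evaluated with strong Gaussian noise and needs no block structure.

We first show that, under these assumptions, the rank-based update is asymptotically a positive multiple of the natural gradient of the raw expected fitness. We then show that, with high probability, some iteration within polynomial time reaches an explicit global lower bound on the expected fitness. On $x^{\mathrm T}Bx-\sum_i x_i^4$, with $B$ normalized, the population reaches $1/3-\varepsilon$ times the global maximum. No polynomial-time algorithm guarantees $1/3+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the same optimality holds in every higher even degree. On the penalty formulation of Max-Cut, with noise added or with the graph padded by isolated vertices, the signs of the samples attain the Goemans–Williamson ratio $0.878\ldots-\varepsilon$.

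## 1 Introduction

The CMA-ES [15, 13] samples points from a normal distribution, ranks them by fitness, and adapts the mean and the covariance matrix to the best of them. With a large population it is an effective heuristic for many multimodal functions [14]. It is natural to ask how good a solution it can be guaranteed to find in polynomial time when finding the global optimum is intractable.

Akimoto, Nagata, Ono and Kobayashi [1] showed that the mean update and the rank-$\mu$ update have the form of natural gradient learning for the expected fitness; see also [10]. They proved monotone improvement for exact natural gradient steps. Their correspondence replaces ranks by raw fitness values, and they left three matters open: fitness shaping, sampling error and the evolution paths.

Later work identified the rank-based update as the natural gradient of a time-dependent transform of the fitness [22] and proved that quantiles improve [3]. Convergence results are available for ellipsoidal functions [8, 18] and, for step-size adaptation, near local optima [9]. The progress of the rank-based mean update on high-dimensional quadratics is analyzed in [2]. For multimodal functions, the smoothing effect of the expected fitness is studied in [21]. Global convergence of a fixed-variance evolution strategy is proved in [7], with constants that in general suffer from the curse of dimensionality. We know of no published approximation ratio for the CMA-ES on an NP-hard family.

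We obtain such ratios by settling the three matters left open in [1] for a class of fitness functions. The class consists of coercive polynomials of fixed degree with a center of symmetry. We require either many independent blocks or strong evaluation noise, together with a wide initial distribution and a large population.

The first result, Theorem 4.1, concerns fitness shaping. In this setting the expected rank-based update is a multiple of the natural gradient of the raw expected fitness, up to an error of second order. The error is bounded in operator norm, uniformly in the population size. The weights need not be smooth.

The second and main result, Theorem 5.2, concerns the whole trajectory. The mean locates the center and stays near it for a long time. During that time the evolution paths have almost no effect, and the covariance matrix reaches a value defined by the tangent planes of the expected fitness. If the centered expected fitness is concave in the covariance matrix, this value is its global maximum. Concavity of this kind is compatible with exponentially many local maxima of the fitness.

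Three guarantees follow, under the same assumptions.

- For a quadratic form minus any convex form of degree $D$, the CMA-ES attains a ratio that depends only on $D$.
- If the convex form is a sum of $D$th powers of linear forms, it attains the ratio $((D-1)!!)^{-2/(D-2)}-\varepsilon$. This is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- For Max-Cut, it attains the Goemans–Williamson ratio up to $\varepsilon$.

The last two ratios were known for algorithms that read the instance, solve a convex relaxation and round it with a Gaussian vector [11, 19, 12]. The rounding identities that we use come from those papers, and Gaussian covariances serve as general relaxations in [4]. The reading of natural gradient learning as mirror ascent is also known [25, 16]. Our contribution is that the CMA-ES attains these ratios from rankings alone, with no component designed for the purpose.

Section 2 specifies the algorithm and Section 3 the fitness functions. Section 4 analyzes one update and Section 5 the trajectory. Section 6 derives the ratios, and Section 7 sums up.

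## 2 Covariance Matrix Adaptation Evolution Strategy

We maximize $f:\mathbb R^d\to\mathbb R$. The algorithm starts from a mean $m_0$, a step-size $\sigma_0=L$, the matrix $C_0=I$ and paths $p^\sigma_0=p^c_0=0$. Write $\Sigma_t=\sigma_t^2C_t$ and $\mu_w=1/\sum_iw_i^2$, where $w_1,\dots,w_\lambda$ are the weights. One iteration is as follows.

1. Draw $x_1,\dots,x_\lambda$ independently from $\mathcal N(m_t,\Sigma_t)$.
2. Evaluate them and let $R_i$ be the rank of $x_i$, the best having rank one. Put
$$u_t=\sum_iw_{R_i}(x_i-m_t),\qquad U_t=\sum_iw_{R_i}\big((x_i-m_t)(x_i-m_t)^{\mathrm T}-\Sigma_t\big).$$
3. Update the state.

*Mean vector:* $m_{t+1}=m_t+u_t$.

*Global step-size:* with $\chi_d=\mathbb E|\mathcal N(0,I_d)|\ge\sqrt d/2$,
$$p^\sigma_{t+1}=(1-c_\sigma)p^\sigma_t+\sqrt{c_\sigma(2-c_\sigma)\mu_w}\;\Sigma_t^{-1/2}u_t,$$
$$\sigma_{t+1}=\sigma_te^{\gamma_t/2},\qquad \gamma_t=\frac{2c_\sigma}{d_\sigma}\Big(\frac{|p^\sigma_{t+1}|}{\chi_d}-1\Big).$$

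*Covariance matrix:*
$$p^c_{t+1}=(1-c_c)p^c_t+b_t\sqrt{c_c(2-c_c)\mu_w}\;u_t/\sigma_t,$$
$$C_{t+1}=\big(1-c_1-c_\mu+c_1(1-b_t)c_c(2-c_c)\big)C_t+c_1p^c_{t+1}(p^c_{t+1})^{\mathrm T}+c_\mu(\Sigma_t+U_t)/\sigma_t^2 .$$

The switch $b_t\in\{0,1\}$ may follow any rule. The choice $b_t=1$ gives the complete algorithm of [1, Section 2], and the usual stalling rule gives that of [13]. We assume
$$w_1\ge\dots\ge w_\lambda\ge0,\qquad \textstyle\sum_iw_i=1,\qquad w_i=0\ \text{ for } i>\lambda/2,\qquad \lambda w_1\le L, \tag{W}$$
$$0<c_\sigma\le1,\quad d_\sigma\ge\sqrt{\mu_w/d},\quad \tfrac13\le c_c\le1,\quad 0\le c_1\le2/\mu_w,\quad c_\mu=1-c_1. \tag{P}$$
Note that (W) gives $\mu_w\ge1/w_1\ge\lambda/L$.

These conditions describe the default setting for a large population. The defaults of [13] are
$$c_\sigma=\frac{\mu_w+2}{d+\mu_w+5},\quad d_\sigma=1+c_\sigma+2\max\Big\{0,\sqrt{\tfrac{\mu_w-1}{d+1}}-1\Big\},\quad c_c=\frac{4+\mu_w/d}{d+4+2\mu_w/d},$$
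$$c_1=\frac{2}{(d+1.3)^2+\mu_w},\qquad c_\mu=\min\Big\{1-c_1,\ \frac{2(\mu_w-2+1/\mu_w)}{(d+2)^2+\mu_w}\Big\}.$$
They satisfy (P) as soon as $\mu_w\ge100d^2$. The negative weights of [13] then vanish, because their total is capped by a multiple of $1-c_1-c_\mu$. The positive weights $w_i\propto\ln\frac{\lambda+1}2-\ln i$ have $\lambda w_1\le8\ln\lambda$ for $\lambda\ge12$. Hence they satisfy (W) for $12\le\lambda\le e^{L/8}$.

## 3 Expected Fitness Maximization on Symmetric Landscapes

We now define the fitness functions, the value that the algorithm will be shown to reach, and the coordinates used in the proofs.

**Fitness Functions.** Fix an even degree $D=2q\ge4$. For an integer $K\ge2$, let $\mathcal F(K)$ be the set of polynomials $g$ of degree $D$ in at most $K$ variables, with coefficients in $[-K,K]$, such that
$$g(-x)=g(x),\qquad g(0)=0,\qquad g(x)\le K-|x|^D/K. \tag{1}$$
The fitness is
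$$f(x)=\sum_{r=1}^kf_r\big(x^{(r)}-z^{(r)}\big),\qquad f_r\in\mathcal F(K), \tag{2}$$
where $x^{(1)},\dots,x^{(k)}$ partition the coordinates of $x$ in some orthonormal basis. The algorithm knows neither the basis nor the center $z$. It commutes with isometries, so in the proofs we use the standard basis and take $z=0$.

**Evaluation Models.** The ranks are computed from an observed value $Y$. We consider two models, each with a small parameter $\beta\le1$.

- **(E)** Exact evaluation: $Y=f(x)$, $k\ge9D$ and $\beta=k^{-1/2}$.
- **(N)** Noisy evaluation: $k=1$ and $Y=f(x)+\xi/\beta$, with an independent $\xi\sim\mathcal N(0,1)$ for every evaluation.

Any $g\in\mathcal F(K)$ can be submitted in either form, by summing $k$ copies of it or by adding noise. All guarantees refer to the noiseless fitness.

**Tangent Value.** For $g\in\mathcal F(K)$ and $\Sigma\succeq0$, let $\Phi(\Sigma)$ be the mean of $g$ under $\mathcal N(0,\Sigma)$. This is a polynomial of degree $q$ with $\Phi(0)=0$. By Jensen's inequality,
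$$\Phi(\Sigma)\le K-(\operatorname{tr}\Sigma)^q/K. \tag{3}$$
With $\langle A,B\rangle=\operatorname{tr}AB$, define
$$T(g)=\sup_{X\succeq0,\ \operatorname{tr}X\le K}\ \inf_{\Sigma\succeq0}\ \big[\Phi(\Sigma)+\langle\nabla\Phi(\Sigma),X-\Sigma\rangle\big]. \tag{4}$$
By (3), $\Phi$ has a maximizer of trace at most $K$. Hence $T(g)=\max\Phi$ whenever $\Phi$ is concave. We write $\Phi_r$ for the function belonging to $f_r$.

**Natural Gradient.** For $x\sim\mathcal N(m,\Sigma)$ put
$$J=\mathbb Ef(x),\qquad G=\mathbb E\nabla f(x)=\nabla_mJ,\qquad H=\mathbb E\nabla^2f(x)=2\nabla_\Sigma J .$$
By [1, Theorem 4.1] and Gaussian integration by parts, the natural gradient of $J$ is $(\Sigma G,\Sigma H\Sigma)$. In the coordinates $\Theta=(h,P)=(\Sigma^{-1}m,\Sigma^{-1})$ it becomes
$$V(\Theta)=(G-Hm,\,-H). \tag{5}$$

**Conventions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we put $\|\Theta\|=|h|+\|P\|$. The plain letter $c$ denotes constants that depend only on $D$ and may change from line to line. We always have $L\ge K\ge2$, so constant factors can be absorbed into $K^c$ or $L^c$. We work in the convex sets
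$$\mathcal D_j=\{(h,P):\ |h|\le j,\ \ L^{-j}I\preceq P\preceq L^jI\}.$$

On $\mathcal D_5$, the maps $m$, $\Sigma$, $H$, $G$, $V$ and $\Sigma^{1/2}G$ are bounded by $L^c$ and are $L^c$-Lipschitz, *uniformly in $k$*. For $m$, $\Sigma$ and $\Sigma^{1/2}$ this follows from the spectral bounds. The matrix $H$ is block diagonal, and each of its blocks is a polynomial in the corresponding blocks of $m$ and $\Sigma$. The remaining claims follow because $f$ is even, so that
$$G(m,\Sigma)=\int_0^1H(\tau m,\Sigma)\,m\,d\tau. \tag{6}$$

## 4 Equivalence of the Rank-Based Update to Natural Gradient Learning

This section studies one iteration from a fixed state, and we drop the index $t$.

### 4.1 Form of the Expected Update

**Theorem 4.1.** *Let $f$ be as in (2) with $z=0$, evaluated according to (E) or (N). Assume (W) and $\Theta\in\mathcal D_5$. Then there is a number $\kappa=\kappa(\Theta)$ with $L^{-c}\beta\le\kappa\le L^c\beta$ such that*
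$$|\mathbb Eu-\kappa\,\Sigma G|+\|\mathbb EU-\kappa\,\Sigma H\Sigma\|\le L^c\beta^2 .$$

To first order, the choice of weights therefore affects only the speed $\kappa$. The reason is that a single block changes $Y$ very little compared with the spread of $Y$. The other blocks, or the noise, smooth the ranking on that small scale.

In model (E), split the blocks into three groups of at least $\lfloor k/3\rfloor$ blocks each. Call a function of $x$ *partial* if it depends on at most two groups. In model (N), call every function of $x$ partial.

**Lemma 4.2.** *For $\Theta\in\mathcal D_5$, the variable $Y$ has a bounded $C^1$ density with bounded derivative. Let $W:\mathbb R\to[0,L]$ be nondecreasing and $C^2$ with bounded derivatives. Then every integrable partial function $A$ satisfies*
$$|\mathbb E[W'(Y)A]|\le L^c\beta\,\mathbb E|A|,\qquad |\mathbb E[W''(Y)A]|\le L^c\beta^2\,\mathbb E|A|. \tag{7}$$

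*Proof.* We find a $\sigma$-field that makes $A$ measurable and given which $Y$ has a $C^1$ density $p$, vanishing at infinity, with
$$\|p\|_\infty\le L^c\beta,\qquad\|p'\|_\infty\le L^c\beta^2. \tag{8}$$
This suffices. The density of $Y$ is a mixture of such densities, and (7) follows from $\int|W'|\le L$ and $\int W''p=-\int W'p'$. In model (N) we simply condition on $x$.

In model (E), write $x=y+L^{-3}\zeta$ with independent $y\sim\mathcal N(m,\Sigma-L^{-6}I)$ and $\zeta\sim\mathcal N(0,I)$. Choose a group on which $A$ does not depend, and let $k'\ge3D$ be its number of blocks. Condition on $y$ and on all of $\zeta$ except the first coordinate of each block in that group. Then $Y$ is a constant plus $k'$ independent terms. Each term is a polynomial of degree $D$ in one standard normal variable. By (1), its leading coefficient has modulus at least $L^{-3D}/K$.

Van der Corput's lemma [26, Chapter VIII, §1.2] states that $|\phi^{(D)}|\ge1$ on $[x_0,x_1]$ implies
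$$\Big|\int_{x_0}^{x_1}e^{i\nu\phi}\psi\Big|\le c|\nu|^{-1/D}\Big(|\psi(x_1)|+\int_{x_0}^{x_1}|\psi'|\Big).$$
Take $\psi$ to be the normal density. The characteristic function $\varphi$ of each term then obeys $|\varphi(\nu)|\le\frac12(\Omega/|\nu|)^{1/D}$ for some $\Omega=L^c$.

For $0<|\nu|\le\Omega$, choose $j\ge0$ with $2^j|\nu|\in[\Omega,2\Omega)$. Every characteristic function satisfies $1-|\varphi(2\nu)|^2\le4(1-|\varphi(\nu)|^2)$. Applying this $j$ times gives $|\varphi(\nu)|\le\exp(-3\nu^2/(32\Omega^2))$. Hence the product $\hat p$ of the $k'$ characteristic functions satisfies
$$\int|\nu|^l|\hat p(\nu)|\,d\nu\le c\,\Omega^{l+1}\big(k'^{-(l+1)/2}+2^{-k'}\big),\qquad l=0,1 .$$
Fourier inversion gives (8). ∎

*Proof of Theorem 4.1.* First, we express the update through derivatives of $f$. Let $F$ be the distribution function of $Y$ and put
$$\omega(v)=\lambda\sum_{j=1}^\lambda w_j\binom{\lambda-1}{j-1}(1-v)^{j-1}v^{\lambda-j},\qquad W=\omega\circ F .$$
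Ties have probability zero, and $W(Y)/\lambda$ is the expected weight of a sample whose observed value is $Y$. By (W), the polynomial $\omega$ is nondecreasing on $[0,1]$, has values in $[0,L]$ there, and has integral one. Thus Lemma 4.2 applies to $W$. Gaussian integration by parts gives
$$\mathbb Eu=\Sigma\,\mathbb E[W'(Y)\nabla f],\qquad \mathbb EU=\Sigma H_W\Sigma,$$
where
$$H_W=\mathbb E\big[W'(Y)\nabla^2f+W''(Y)\nabla f\nabla f^{\mathrm T}\big].$$
Set $\kappa=\mathbb EW'(Y)$. By (7), $\kappa\le L^c\beta$.

Next, we compare $H_W$ with $\kappa H$. For $v\in\mathbb R^d$, the Gaussian Poincaré inequality and the block structure of $\nabla^2f$ give
$$\mathbb E(v\cdot\nabla f)^2\le(v\cdot G)^2+\|\Sigma\|\,\mathbb E|\nabla^2f\,v|^2\le L^c|v|^2 .$$
Split $v$ according to the three groups and apply (7) and the Cauchy–Schwarz inequality to each resulting term. For any function $\psi$ of a single block, we obtain
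$$|\mathbb E[W''(Y)(v\cdot\nabla f)^2]|\le L^c\beta^2|v|^2,\qquad |\mathbb E[W''(Y)(v\cdot\nabla f)\psi]|\le L^c\beta^2|v|\,(\mathbb E\psi^2)^{1/2}. \tag{9}$$
The first inequality bounds the second term of $H_W$ in operator norm.

The matrix $\mathbb E[W'(Y)\nabla^2f]-\kappa H$ is block diagonal. Its entries are $\operatorname{Cov}(W'(Y),\phi(x))$, where $\phi$ is a second partial derivative of some $f_r$. Let $x'$ be an independent copy of $x$, and put $x_\theta=m+\theta(x-m)+\sqrt{1-\theta^2}\,(x'-m)$. The Gaussian covariance identity [5] reads
$$\operatorname{Cov}(W'(Y),\phi(x))=\int_0^1\mathbb E\big[W''(Y)\,\nabla f(x)^{\mathrm T}\Sigma\,\nabla\phi(x_\theta)\big]\,d\theta .$$
The integrand is a sum over the at most $K$ coordinates $j$ of block $r$. Each term has the second form in (9), with $v$ the $j$th column of $\Sigma$ and $\psi=\mathbb E[\partial_j\phi(x_\theta)\mid x]$. This $\psi$ depends on block $r$ only, and $\mathbb E\psi^2\le L^c$. Since the blocks have size at most $K$,
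$$\|H_W-\kappa H\|\le L^c\beta^2. \tag{10}$$

For the mean, keep $W$ fixed and take expectations $\mathbb E_\tau$ under $\mathcal N(\tau m,\Sigma)$, for $0\le\tau\le1$. These distributions lie in $\mathcal D_5$. Hence (9) and (10) hold for them, with $\kappa(\tau)=\mathbb E_\tau W'(Y)$. By (9) with $\psi=1$,
$$|\kappa'(\tau)|=|\mathbb E_\tau[W''(Y)\,m\cdot\nabla f]|\le L^c\beta^2 .$$
The vector $\mathbb E_\tau[W'(Y)\nabla f]$ vanishes at $\tau=0$ because $f$ is even. Its derivative in $\tau$ is $H_W(\tau)m=\kappa H(\tau m,\Sigma)m+O(L^c\beta^2)$. Integrating and using (6) gives $\mathbb E[W'(Y)\nabla f]=\kappa G+O(L^c\beta^2)$.

Finally, we bound $\kappa$ from below. By (W), $\sum_jjw_j\le(\lambda+2)/4\le(\lambda+1)/3$. Therefore
$$\mathbb E|W(Y)-1|\ge\int_0^1(\omega(v)-1)\,v\,dv=\frac12-\frac{\sum_jjw_j}{\lambda+1}\ge\frac16 .$$
Regard $Y$ as a function of a standard normal vector. Its gradient satisfies $|\nabla Y|^2\le\|\Sigma\|\sum_r|\nabla f_r|^2$, with an additional term $\beta^{-2}$ in model (N). In both models (7) gives $\mathbb E[W'(Y)|\nabla Y|^2]\le L^c/\beta$. Pisier's inequality [24] states that $\mathbb E|\phi-\mathbb E\phi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\phi|$ under the standard normal law. Together with the Cauchy–Schwarz inequality, it yields
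$$\frac1{36}\le\frac\pi2\big(\mathbb E[W'(Y)|\nabla Y|]\big)^2\le\frac\pi2\,\kappa\,\frac{L^c}\beta .\qquad∎$$

### 4.2 Sampling Error

**Lemma 4.3.** *Under the assumptions of Theorem 4.1,*
$$\mathbb E\Big[|u-\mathbb Eu|^2+\|U-\mathbb EU\|_F^2+\big(\tfrac1\lambda\textstyle\sum_if(x_i)-J\big)^2\Big]\le(Ld)^c\lambda^{-1/2}.$$

*Proof.* The last term has mean $\operatorname{Var}f/\lambda\le(Ld)^c/\lambda$. Write $(u,U)=\sum_iw_{R_i}S(x_i)$, where $\mathbb E|S(x)|^4\le(Ld)^c$. Resample one point together with its noise. The weights of the other points all move in the same direction, and their total change is at most $w_1$. So $(u,U)$ changes by at most $3w_1\max|S|$, the maximum being over the $\lambda+1$ points involved. We have $\mathbb E\max|S|^2\le((\lambda+1)\mathbb E|S|^4)^{1/2}$.

The Efron–Stein inequality [6, Theorem 3.1] bounds the variance by half the sum of the mean squared changes. That bound is at most $\frac\lambda2\cdot9(L/\lambda)^2\cdot(Ld)^c\lambda^{1/2}$. ∎

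## 5 Global Improvement of the Expected Fitness

We first analyze the natural gradient flow under two perturbations. One is a small additive error. The other is a rescaling of the covariance matrix, which models step-size adaptation. We then show that the CMA-ES is such a perturbed flow.

### 5.1 Perturbed Natural Gradient Learning

**Theorem 5.1.** *Let $f$ be as in (2) with $z=0$, and let $L\ge K^a$, where $a$ is large enough in terms of $D$. Let $\Theta=(h,P)$ be a continuous, piecewise $C^1$ path on $[0,S]$, $S\le L$, with $P(s)$ positive definite and block diagonal. Suppose that $|h(0)|\le KL^{-2}$, $P(0)=L^{-2}I$ and*
$$\dot\Theta=V(\Theta)-\gamma(s)\Theta+e(s),\qquad\|e(s)\|\le L^{-4},\qquad\int_0^S|\gamma(s)|\,ds\le L^{-1/2}. \tag{11}$$
*Then the following hold.*

1. *The path stays in $\mathcal D_3$, and $\int_0^S|\Sigma^{1/2}G|\,ds\le K^c/L$.*
2. *If $L/2\le s\le S$, then $\|\Sigma(s)\|\le K^c$, $|m(s)|\le K^cL^{-2}$, and every diagonal block $\Sigma^{(r)}$ satisfies $\Phi_r(\Sigma^{(r)}(s))\ge T(f_r)-K^cL^{-1/2}$.*

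The center can be a local minimum of $f$, so it is not obvious that the mean should approach it. The mechanism is visible in (5). For even $f$, the terms of $G-Hm$ that are linear in $m$ cancel. Thus $h=\Sigma^{-1}m$ is nearly conserved, and a wide initial distribution makes it small.

*Proof.* Given $\gamma$ and $e$, the blocks evolve separately. We work in one block and omit its index. Put $\rho=1+\operatorname{tr}\Sigma$. Every monomial of $J$ has degree $2i$ in $m$ and degree $j$ in $\Sigma$, with $i+j\le q$. Hence, when $|m|^2\le\rho$,
$$\begin{aligned}\|H\|&\le K^c\rho^{q-1}, & |G|&\le K^c|m|\rho^{q-1},\\ \|H-2\nabla\Phi(\Sigma)\|&\le K^c|m|^2\rho^{q-2},\quad & |G-Hm|&\le K^c|m|^3\rho^{q-2}.\end{aligned} \tag{12}$$

Consider the maximal initial interval on which $|h|\le4KL^{-2}$ and $\rho\le L^3$. Both inequalities are strict at $s=0$. On this interval $|m|\le\rho|h|$ and $|m|^2\le(16K^2/L)\rho\le\rho$. By (11) and (12),
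$$\dot P=-2\nabla\Phi(\Sigma)-\gamma P+\Delta,\qquad\|\Delta\|\le K^cL^{-4}\rho^q. \tag{13}$$
Let $M=\Sigma^{1/2}\nabla\Phi(\Sigma)\Sigma^{1/2}$. Since $\dot\Sigma=-\Sigma\dot P\Sigma$ and $\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F\le\rho\|\Delta\|$,
$$\dot\Phi=2\|M\|_F^2+\gamma\operatorname{tr}M-\langle M,\Sigma^{1/2}\Delta\Sigma^{1/2}\rangle\ge\|M\|_F^2-K^c|\gamma|\rho^q-\rho^2\|\Delta\|^2. \tag{14}$$

First, we show that the initial width disappears quickly. Put $v=2K-\Phi(\Sigma)$. By (3), $v\ge K$ and $\rho^q\le K^cv$. We also have $v(0)\le K^cL^{2q}$ and $\rho\|\Delta\|\le K^cv/L$. Euler's identity for the homogeneous parts of $\Phi$ gives
$$\operatorname{tr}M\le q\Phi+K^c\rho^{q-1}\le q(2K-v)+K^cv^{1-1/q}.$$
So there is $v_*=K^c$ such that $v\ge v_*$ implies $\operatorname{tr}M\le-v$, and hence $\|M\|_F^2\ge v^2/K$. For such $v$, inequality (14) gives
$$\dot v\le-\frac{v^2}{2K}+K^c|\gamma|v .$$
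With the same $K^c$, let $\tilde v(s)=v(s)\exp(-K^c\int_0^s|\gamma|)$. Then $v/2\le\tilde v\le v$, and $\dot{\tilde v}\le-\tilde v^2/(2K)$ whenever $\tilde v\ge v_*$. It follows that $\tilde v(s)\le\max\{v_*,(1/v(0)+s/(2K))^{-1}\}$. Therefore
$$\rho(s)\le K^c\bar\rho(s),\qquad\bar\rho(s)=\Big(1+\frac1{L^{-2q}+s}\Big)^{1/q}. \tag{15}$$
In particular $\rho\le K^cL^2<L^3$. Direct integration gives
$$\int_0^s\bar\rho^{\,q-1}\le c(1+s),\qquad\int_0^L\bar\rho^{\,q+1/2}\le cL,\qquad\int_0^L\bar\rho^{\,q+1}\le cL^2. \tag{16}$$

Next, we control $h$. Let $e_h$ be the vector part of $e$ in this block. By (12) and (15),
$$|\dot h|\le\big(K^cL^{-4}\bar\rho^{\,q+1}+|\gamma|\big)|h|+|e_h| .$$
The coefficient of $|h|$ has integral at most $K^cL^{-2}+L^{-1/2}\le\ln2$. Gronwall's inequality gives
$$|h(s)|\le2\Big(|h(0)|+\int_0^s|e_h|\Big)\le3KL^{-2}. \tag{17}$$
Both conditions defining the interval thus stay strict, so the interval is all of $[0,S]$. In the same way, $\|\dot P\|\le K^c\bar\rho^{\,q-1}+|\gamma|\|P\|$ gives
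$$\|P(s)\|\le K^c(1+s)\le L^3. \tag{18}$$

By Minkowski's inequality, the first inequality in (17) passes from the blocks to the whole vector $h$. Hence the second holds for the whole vector as well. In each block, (12) and (15) give $|\Sigma^{1/2}G|\le K^c\bar\rho^{\,q+1/2}|h|$. This also passes to the whole vector, since $\bar\rho$ is common to all blocks. Claim 1 now follows from (15)–(18). For $s\ge1$ we have $\rho\le K^c$, which gives the first two bounds of claim 2.

It remains to compare $\Phi$ with the tangent value, again in one block. By (13) and (14),
$$\Phi(\Sigma(s))\ge\Phi(\Sigma(s'))-K^cL^{-1/2}\qquad(1\le s'\le s\le S). \tag{19}$$
Fix $X\succeq0$ with $\operatorname{tr}X\le K$ for which the infimum in (4) is finite, and call that infimum $T_X$. Consider
$$\Psi=\operatorname{tr}(PX)-\ln\det P .$$
Up to a constant, $\Psi$ is twice the cross entropy of $\mathcal N(0,X)$ and $\mathcal N(0,\Sigma)$. For $s\ge1$, (13) and (18) give
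$$\dot\Psi=\langle\dot P,X-\Sigma\rangle\le-2\big(T_X-\Phi(\Sigma)\big)+K^c\big(L^{-4}+L|\gamma|\big).$$
Moreover $\Psi(1)\le K^c$ and $\Psi(s)\ge-3K\ln L$. Hence
$$\int_1^s\big(T_X-\Phi(\Sigma(s'))\big)\,ds'\le K^cL^{1/2}.$$
For $s\ge L/2$, divide by $s-1$ and use (19). This gives $T_X-\Phi(\Sigma(s))\le K^cL^{-1/2}$. Taking the supremum over $X$ proves claim 2. ∎

### 5.2 Guarantee for the Complete CMA-ES

**Theorem 5.2.** *For every even $D\ge4$ there is an integer $a$ with the following property. Let $f$ be as in (2), evaluated according to (E) or (N). Assume (W), (P), $|m_0-z|\le K$ and*
$$L\ge K^a,\qquad1/\beta\ge L^a,\qquad\lambda\ge\beta^{-a}. \tag{20}$$
*Then, with probability at least $1-\beta$, there is an iteration $t<\beta^{-2}$ at which*

1. *$|m_t-z|\le1/K$;*
2. *$\Phi_r(\Sigma_t^{(r)})\ge T(f_r)-1/K$ for every block $r$;*
3. *both $J(m_t,\Sigma_t)$ and the population average $\frac1\lambda\sum_if(x_i)$ are at least $\sum_r\big(T(f_r)-1/K\big)$.*

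With equality in (20), the run uses at most $K^{a^2(a+2)}$ evaluations. For large $a$ we then have $\mu_w\ge100d^2$ and $12\le\lambda\le e^{L/8}$, so the default parameters are admissible. We call a run with equality in (20), default parameters and $|m_0-z|\le K$ a *standard run with parameter $K$*. The theorem concerns a hitting time and makes no claim about the limit of $m_t$.

*Proof.* No constant $c$ below depends on $a$, which we choose last. Since $d\le K\beta^{-2}$ and $\mu_w\ge\lambda/L$, conditions (P) and (20) give
$$c_1\le\beta^2,\qquad1/d_\sigma\le\beta^2. \tag{21}$$
Apply Lemma 4.3 conditionally on the past, then Markov's inequality and a union bound. With probability at least $1-\beta^{-c}\lambda^{-1/2}\ge1-\beta$, the three deviations in that lemma are at most $\beta^2$ at every $t<\beta^{-2}$ with $\Theta_t\in\mathcal D_4$. We work on this event.

Put $\kappa_t=\kappa(\Theta_t)$, $s_0=0$ and $s_{t+1}=s_t+\kappa_t$. We prove by induction, up to and including the first $t$ with $s_t\ge L/2$, that
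$$\Theta_0,\dots,\Theta_t\in\mathcal D_4\qquad\text{and}\qquad\sum_{j<t}|\gamma_j|\le\tfrac12L^{-1/2}. \tag{22}$$
This is true for $t=0$. Suppose it holds for some $t$ with $s_t<L/2$. The lower bound on $\kappa$ gives $t+1\le L^c/\beta<\beta^{-2}$. By Theorem 4.1, for $j\le t$,
$$u_j=\kappa_j\Sigma_jG_j+O(L^c\beta^2),\qquad U_j=\kappa_j\Sigma_jH_j\Sigma_j+O(L^c\beta^2). \tag{23}$$
In particular, both are $O(L^c\beta)$.

First, we bound the evolution paths. Unrolling $p^\sigma$ and using (P) and (21) gives
$$|\gamma_j|\le4\sum_{i\le j}c_\sigma(1-c_\sigma)^{j-i}\,|\Sigma_i^{-1/2}u_i|+2\beta^2. \tag{24}$$
Thus $|\gamma_j|\le L^c\beta$ for $j\le t$, and $\sum_{j\le t}|\gamma_j|\le L^{-1/2}$. By (22), $\sigma_j/\sigma_i\le2$ for $i\le j\le t$. Unrolling $p^c$ gives
$$\sigma_j|p^c_{j+1}|\le2\sqrt{\mu_w}\sum_{i\le j}(2/3)^{j-i}|u_i|\le\sqrt{\mu_w}\,L^c\beta .$$
Since $c_1\mu_w\le2$, the rank-one term contributes only $O(L^c\beta^2)$. With (21), we get
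$$\Sigma_{j+1}=e^{\gamma_j}\big(\Sigma_j+U_j+O(L^c\beta^2)\big).$$
Near $(m_j,\Sigma_j)$, the map $(m,\Sigma)\mapsto(\Sigma^{-1}m,\Sigma^{-1})$ has first and second derivatives bounded by $L^c$. So (23) yields
$$\Theta_{j+1}=\Theta_j+\kappa_jV(\Theta_j)-\gamma_j\Theta_j+O(L^c\beta^2),\qquad j\le t. \tag{25}$$

Next, we pass to continuous time. Let $\Theta(s)$ interpolate the values $\Theta(s_j)=\Theta_j$ linearly on $[0,s_{t+1}]\subset[0,L]$. Put $\gamma(s)=\gamma_j/\kappa_j$ on $[s_j,s_{j+1})$. Each step has size $O(L^c\beta)$, so the path lies in $\mathcal D_5$. Also $|\gamma(s)|\le L^c$ and $\int|\gamma|\le L^{-1/2}$. By (25), the lower bound on $\kappa_j$ and the Lipschitz bound on $V$,
$$\dot\Theta=V(\Theta)-\gamma\Theta+O(L^c\beta).$$

Let $\tilde P$ be the block diagonal part of $P$, and put $\tilde\Theta=(h,\tilde P)$. Taking this part is an average of orthogonal conjugations. It therefore preserves $\mathcal D_5$ and does not increase the operator norm. Since $H$ is block diagonal,
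$$\tfrac{d}{ds}(P-\tilde P)=-\gamma\,(P-\tilde P)+O(L^c\beta),\qquad(P-\tilde P)(0)=0 .$$
Hence $\|\Theta-\tilde\Theta\|\le L^c\beta$ throughout. So $\tilde\Theta$ satisfies (11) with $\|e\|\le L^c\beta\le L^{-4}$, and Theorem 5.1 applies to it.

By claim 1 of that theorem, $\Theta_{t+1}$ is within $L^c\beta$ of $\mathcal D_3$, so it lies in $\mathcal D_4$. Now sum (24) over $j\le t$. Using (23), $t+1\le L^c/\beta$ and the Lipschitz bound on $\Sigma^{1/2}G$, we obtain
$$\sum_{j\le t}|\gamma_j|\le4\int_0^{s_{t+1}}|\Sigma^{1/2}G|(\tilde\Theta(s))\,ds+L^c\beta\le\frac{K^c}L+L^c\beta\le\tfrac12L^{-1/2}.$$
This completes the induction.

At the first $t$ with $s_t\ge L/2$, claim 2 of Theorem 5.1 holds for $\tilde\Theta(s_t)$. The mean and covariance matrix of that point differ from $m_t$ and $\Sigma_t$ by $O(L^c\beta)$. The expected value of $f_r$ is $K^c$-Lipschitz in $(m,\Sigma)$ on the set $|m|\le1$, $\|\Sigma\|\le K^c$. Finally, the population average differs from $J$ by at most $\beta^2$. All errors are below $1/K$ when $a$ is large. ∎

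## 6 Correspondence to Optimal Approximation Algorithms

We now evaluate the tangent value on concrete families and compare the result with what any efficient algorithm can achieve.

### 6.1 Quadratic Objectives with a Homogeneous Penalty

Put $\alpha_D=((D-1)!!)^{-2/(D-2)}$, so that $\alpha_4=1/3$ and $\alpha_6=1/\sqrt{15}$. By a standard run *on $g$* we mean a run in model (N) with $f_1=g$, or in model (E) with $f_1=\dots=f_k=g$. We say that it *attains the ratio* $\alpha$ if, with probability at least $1-\beta$, the population average at some iteration $t<\beta^{-2}$ is at least $\alpha\max f$.

**Theorem 6.1.** *Let $g(x)=x^{\mathrm T}Bx-\psi(x)$ belong to $\mathcal F(K)$, where $\psi$ is a form of degree $D$. Let $\varepsilon>0$ and suppose $\max g\ge1/(\varepsilon K)$.*

1. *If $\psi$ is convex, a standard run on $g$ attains the ratio $\delta_D-\varepsilon$, where $\delta_D>0$ depends only on $D$.*
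2. *If $\psi(x)=\sum_j(\ell_j\cdot x)^D$, a standard run on $g$ attains the ratio $\alpha_D-\varepsilon$.*
3. *Let $g_B(x)=x^{\mathrm T}Bx-\sum_{i=1}^nx_i^D$, where $B$ is symmetric with zero diagonal and $\max|B_{ij}|=1$. Claim 2 applies to $g_B$ with $K$ polynomial in $n$ and $1/\varepsilon$. For fixed $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a point of value at least $(\alpha_D+\varepsilon)\max g_B$ with probability $2/3$ for all such $B$. This holds even if the algorithm is given $B$, and it also holds for sums of polynomially many copies of $g_B$.*

In case 2 the proof shows more. Each block of $\Sigma_t/\alpha_D$ nearly maximizes the semidefinite relaxation
$$\mathcal R(X)=\langle B,X\rangle-\sum_j(\ell_j^{\mathrm T}X\ell_j)^q,\qquad X\succeq0,$$
which is concave and satisfies $\mathcal R(xx^{\mathrm T})=g(x)$.

*Proof.* Let $x^*$ maximize $g$. By (1), $|x^*|^2\le K$. By Theorem 5.2, it suffices for claims 1 and 2 to prove $T(g)\ge\delta_Dg(x^*)$ and $T(g)\ge\alpha_Dg(x^*)$, respectively.

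For claim 1, $\psi$ is positive definite by (1), so $\psi^{1/D}$ is a norm. If $\psi(x)=\psi(v)=1$, the polynomial $\tau\mapsto\psi(x+\tau v)$ is bounded by $2^D$ on $[-1,1]$. Its coefficients are therefore bounded by a constant $M_D\ge q$ that depends only on $D$. By homogeneity, for all $x$ and $v$,
$$\tfrac12v^{\mathrm T}\nabla^2\psi(x)v\le M_D\,\psi(x)^{1-1/q}\psi(v)^{1/q}.$$
Let $\delta_D=(q/M_D)^{q/(q-1)}\le1$ and $X=\delta_Dx^*x^{*\mathrm T}$. Let $\bar\psi(\Sigma)$ be the mean of $\psi$ under $\mathcal N(0,\Sigma)$. It is homogeneous of degree $q$, and $\nabla\bar\psi=\frac12\mathbb E\nabla^2\psi$. The inequalities of Jensen and Young give
$$\langle\nabla\bar\psi,X\rangle\le\delta_DM_D\,\bar\psi^{1-1/q}\psi(x^*)^{1/q}\le(q-1)\bar\psi+\delta_D\psi(x^*).$$
Hence, for every $\Sigma\succeq0$,
$$\Phi(\Sigma)+\langle\nabla\Phi(\Sigma),X-\Sigma\rangle=\langle B,X\rangle+(q-1)\bar\psi-\langle\nabla\bar\psi,X\rangle\ge\delta_Dg(x^*).$$

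For claim 2, the Gaussian moment formula gives $\Phi(\Sigma)=\langle B,\Sigma\rangle-(D-1)!!\sum_j(\ell_j^{\mathrm T}\Sigma\ell_j)^q$. Since $\alpha_D^{q-1}(D-1)!!=1$,
$$\Phi(\alpha_DX)=\alpha_D\mathcal R(X). \tag{26}$$
Thus $\Phi$ is concave, and $T(g)=\alpha_D\max\mathcal R\ge\alpha_Dg(x^*)$.

For claim 3, we have $x^{\mathrm T}Bx\le n|x|^2$ and $\sum_ix_i^D\ge n^{1-q}|x|^D$. So $g_B\in\mathcal F(K)$ for $K\ge(2n)^c$. Choose $i,j$ with $|B_{ij}|=1$, give these two coordinates the values $\pm2^{-1/2}$ with suitable signs, and set the others to zero. This shows $\max g_B\ge1/2$, so it is enough to require in addition that $K\ge2/\varepsilon$.

Let $\nu(B)=\max\{x^{\mathrm T}Bx:\|x\|_D\le1\}$. Guruswami, Raghavendra, Saket and Wu [12] proved that, for matrices with zero diagonal, it is NP-hard to approximate $\nu(B)$ within any constant factor below $(\mathbb E|\mathcal N(0,1)|^D)^{2/D}$. This threshold equals $\alpha_D^{-(D-2)/D}$.

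For $x\ne0$ put $\theta(x)=x^{\mathrm T}Bx/\|x\|_D^2$. The maximum of $g_B$ on the ray through $x$ is $A_D\max\{\theta(x),0\}^{D/(D-2)}$, for a constant $A_D>0$. Hence $g_B(x)\ge(\alpha_D+\varepsilon)\max g_B$ implies
$$(\alpha_D+\varepsilon)^{(D-2)/D}\,\nu(B)\le\theta(x)\le\nu(B),$$
which approximates $\nu(B)$ within a factor below the threshold. For a sum of copies, apply this to the best block. ∎

### 6.2 Maximum Cut

Consider a graph on $n$ vertices whose edges have nonnegative weights $\pi_{ij}$ with sum one. Define $Q$ by $x^{\mathrm T}Qx=\frac14\sum_{\{i,j\}}\pi_{ij}(x_i-x_j)^2$. On $\{\pm1\}^n$ this is the weight of the corresponding cut, and its maximum there is $\mathrm{OPT}\ge1/2$. The penalty formulation is
$$g(x)=x^{\mathrm T}Qx-\Lambda\sum_{i=1}^n(x_i^2-1)^2+\Lambda n. \tag{27}$$
Let $\alpha_{\mathrm{GW}}=\min_{0<\theta\le\pi}2\theta/(\pi(1-\cos\theta))=0.878\ldots$

**Theorem 6.2.** *Let $0<\varepsilon\le1$, $\Lambda=64/\varepsilon^2$ and $K=\lceil(2n/\varepsilon)^c\rceil$, with $c$ a large absolute constant. Perform a standard run with parameter $K$ on (27), either in model (N), or in model (E) after adding $k-1$ isolated vertices to the graph. With probability at least $1-\beta$, there is an iteration $t<\beta^{-2}$ at which the signs of $x\sim\mathcal N(m_t,\Sigma_t)$ define a cut of expected weight at least $(\alpha_{\mathrm{GW}}-\varepsilon)\mathrm{OPT}$.*

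The constant $\alpha_{\mathrm{GW}}$ is optimal under the Unique Games Conjecture [17, 20]. A recent preprint proves the corresponding NP-hardness without that conjecture [23].

*Proof.* The original graph is one block, and each isolated vertex is another. Every block belongs to $\mathcal F(K)$ with $D=4$ and has the form in claim 2 of Theorem 6.1. Take the iteration given by Theorem 5.2, and let $X$ be three times the block of $\Sigma_t$ that belongs to the original graph. By (26),
$$\langle Q,X\rangle-\Lambda\sum_i(X_{ii}-1)^2\ge\mathrm{OPT}-3/K\ge0 .$$
Put $\delta=\max_i|X_{ii}-1|$. Since $\langle Q,X\rangle\le1+\delta$, we get $\Lambda\delta^2\le1+\delta$, and so $\delta\le2/\sqrt\Lambda=\varepsilon/4$. The correlation matrix $\hat X$ of $X$ differs from $X$ by at most $\delta$ in every entry. Hence $\langle Q,\hat X\rangle\ge\mathrm{OPT}-3/K-\varepsilon/4$.

As in [11], coordinates $i$ and $j$ of $x-m_t$ have different signs with probability $\arccos(\hat X_{ij})/\pi\ge\alpha_{\mathrm{GW}}(1-\hat X_{ij})/2$. Each of the $n$ coordinates has variance at least $1/4$. Adding $m_t$ therefore changes its sign with probability at most $|m_t|\le1/K$. The expected cut weight is at least
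$$\alpha_{\mathrm{GW}}\mathrm{OPT}-5/K-\varepsilon/4\ge(\alpha_{\mathrm{GW}}-\varepsilon)\mathrm{OPT},$$
because $K\ge20/\varepsilon$ and $\mathrm{OPT}\ge1/2$. ∎

### 6.3 Remarks

**Comparison with Local Maxima.** The two optimal ratios do not follow from convergence to a local maximum. The function (27) has a local maximum in each of the $2^n$ orthants. Indeed, on the boundary of the cube of side one centered at a sign vector, it is smaller than at the center. For the quartic problem, let $n=2$, and let $B$ have eigenvalue $b>0$ on $(1,1)$ and $b'\in(b,3b)$ on $(1,-1)$. Then $x^{\mathrm T}Bx-x_1^4-x_2^4$ has a strict local maximum of value $b^2/2$, while its global maximum is $b'^2/2$. The quotient can be arbitrarily close to $1/9$.

**Role of the Correlations.** At the iteration of Theorem 6.2 the mean is almost zero. A centered normal distribution with diagonal covariance matrix cuts exactly half of the weight in expectation. The gain over a random cut is thus carried by the correlations that the algorithm has learned.

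**Role of the Learning Rates.** The cancellation in $G-Hm$ uses the fact that the mean and the covariance matrix have essentially the same learning rate. This holds in the default setting for large populations, where both rates tend to one. It is also the choice that [1, Theorem 5.1] singles out through the expectation-maximization bound.

## 7 Summary

We showed that the complete CMA-ES follows natural gradient learning for the raw expected fitness on coercive even polynomials. The result needs a large population, a wide initial distribution, and either many independent blocks or strong evaluation noise. The correspondence lasts long enough to give a global guarantee. On two NP-hard families, that guarantee matches the known hardness thresholds for all polynomial-time algorithms.

The analysis has clear limits. The exponent $a$ is large and was not optimized, so the theorems do not describe practical population sizes. In model (E), the distance from the initial mean to the center must be small compared with a power of the number of blocks. We do not know whether the same ratios hold for exact rankings of a single block without padding. Small populations, functions without a center of symmetry, and the phase in which the mean leaves the center also remain open.
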